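# SPREAD UNDER MISSING LINKAGE: A SIZE THRESHOLD FOR MATERIAL RANKING AMBIGUITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A benchmark that withholds row–context links can be compatible with every contextual ranking of its $M$ candidates. In the known examples, the competing rankings are near-ties. We ask how far apart the candidates can be in every order, and how large the benchmark must be. The *spread* of a release is $M-1$ times the adjacent value gap available in all orders, in units of perfect information about a fair outcome. Spread has a threshold. For $K$ context values, $K\ge8$ a power of two, an explicit table with $\exp(O(K^2\sqrt M))$ rows has spread $1-4/K$, with identical gaps under every regular strictly proper loss. Brier spread above $1-(3-o(1))/K$ requires $\exp(\Omega(M))$ rows. For binary context, tables of constant spread are equivalent, up to a polynomial factor in size, to constant-query locally decodable codes. Recent codes therefore give constant spread with $\exp(2^{O((\log\log M)^2)})$ rows. Frozen rules have spread $O(\sqrt{\log K/M})$ at any table size.

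## 1 INTRODUCTION

Consider a leaderboard with many entrants. Its operator publishes the outcome and all predictions for each record. It also publishes how many records of each outcome came from each site, but not the site of any particular record. A user will combine one entrant's output with site identity as well as possible. Could the missing column put the entrants in an arbitrary order, with substantial differences from top to bottom?

The DeployRank paper (Anonymous, 2026) settles the ordinal part of this question: one release can support all $M!$ contextual Blackwell orders. Its construction uses geometrically decreasing perturbations, and its smallest Brier gap is $O(4^{-M})$. Its refinement for a single loss guarantees a gap of order at most $M^{-2}$. The paper lists a numerical gap uniform over losses among the things it does not establish. Since Brier values are bounded, the best conceivable adjacent gap is of order $1/M$.

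We show that this order is attainable for all losses at once, and that the relevant resource is the size of the table. Our contributions are:

**A threshold for material ambiguity.** Subexponential tables reach spread $1-4/K$ and cannot exceed $1-(3-o(1))/K$. Exponential tables reach spread $1$ with a single missing bit.

**An equivalence with local decoding.** A binary-context table with constant spread for one loss is a locally decodable code. Conversely, every constant-query code gives a table with constant spread for all losses simultaneously.

**A separation between evaluation objects.** Spread vanishes as $M$ grows for frozen rules, and Brier spread vanishes for predictions from a bounded alphabet. The binary releases of the source paper therefore cannot be tuned to give these results.

## 2 RELATED WORK

**Contextual comparison of signals.** Side information can reverse a comparison in the order of Blackwell (1953); see Börgers et al. (2013). Bertschinger et al. (2014) optimize conditional information over couplings with fixed margins. The release model, the all-order question and the worst-order margin come from Anonymous (2026, Theorems 1 and 5, Corollary 3). We study how that margin can scale with the numbers of candidates, contexts and rows.

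**Locally decodable codes.** Katz & Trevisan (2000) introduced these codes and their smooth form. The shortest binary constant-query codes we know of are due to Ball et al. (2026), and polynomial length remains open. Briët et al. (2017) characterize such codes by families of smooth functions. The easy direction of our equivalence follows their idea. The other direction must realize an arbitrary decoder as a Bayes risk, exactly and for every loss. Our exponential bound adapts the matrix-concentration form of the two-query bound of Kerenidis & de Wolf (2004).

**Private retrieval and conditional disclosure.** Our exponential example is the broadcast key scheme of Fiat & Naor (1993). Our subexponential table uses bilinear private information retrieval (Chor et al., 1998) with share conversion (Cramer et al., 2005; Beimel et al., 2012). Its new ingredient is the family of maps in Lemma 2. Conditional disclosure of secrets (Gertner et al., 2000) has subpolynomial communication when both messages may grow (Liu et al., 2017; Ball et al., 2026). The general trade-offs we know (Gay et al., 2015; Applebaum & Vasudevan, 2019) give only logarithmic lower bounds on the index holder's message. Corollary 2 gives a linear bound when the other message is short and the error is small.

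## 3 HOW MUCH AN UNLINKED TABLE CAN HIDE

### 3.1 Tables and spread

**Information contract.** A *table* has $N$ equally weighted rows. Each row lists a binary outcome and the predictions of $M\ge2$ candidates, which are symbols from finite alphabets. The table also lists outcome–context counts, called quotas, for at most $K$ context values. An *alignment* $c$ assigns a context to every row and meets the quotas exactly. A uniform row then defines $(Y,C,Z_{1:M})$. A *cell* of candidate $m$ is the set of rows on which it makes a given prediction.

A regular strictly proper loss has a continuous, strictly concave Bayes risk $H$ on $[0,1]$. Put
$$R_m(c)=\mathbb E\,H\big(P(Y=1\mid C,Z_m)\big),\qquad V_m(c)=\mathbb E\,H\big(P(Y=1\mid C)\big)-R_m(c).$$
Adding an affine function to $H$ leaves $V_m$ unchanged, and scaling $H$ changes its unit. We therefore normalize
$$H(0)=H(1)=0,\qquad H(1/2)=1 .$$
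Brier loss becomes $4p(1-p)$, and log loss is measured in bits.

**Spread.** A table has *$H$-spread at least $\gamma$* if every permutation $\pi$ has an alignment $c$ with
$$V_{\pi(j)}(c)-V_{\pi(j+1)}(c)\ \ge\ \frac{\gamma}{M-1}\qquad(1\le j<M). \tag{1}$$
It has *uniform spread at least $\gamma$* if, for each $\pi$, one alignment satisfies (1) for every normalized $H$.

Uniform spread is at most Brier spread, which is at most $1$. With spread $\gamma$, every fixed choice of candidate has regret at least $\gamma$ under some alignment. Positive uniform spread makes each requested order a strict Blackwell order (Appendix A.1).

**Exponential preview.** Take the rows $(y,r)\in\mathbb F_2\times\mathbb F_2^M$, and let candidate $m$ report every bit of $r$ except $r_m$. For a proper subset $S\subset[M]$, assign the context $y+\sum_{l\notin S}r_l$. All these assignments have the same quotas. Given the context, candidates in $S$ determine $y$ and the others are useless. Stacking $M-1$ copies (Lemma 1) gives uniform spread $1$ with $(M-1)2^{M+1}$ rows.

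### 3.2 The threshold

**Theorem 1 (Nearly full spread from a subexponential table).** *Let $K\ge8$ be a power of two and $M\ge2$. There is an explicit table with $K$ context values and*
$$N\le MK^4\,2^{K^2\lceil\sqrt M\rceil/4}$$
*rows in which every permutation $\pi$ has an alignment satisfying*
$$V_{\pi(j)}-V_{\pi(j+1)}=\frac{1-4/K}{M-1}$$
*for all $j<M$ and every normalized $H$.*

For the converse, define
$$b_2=\frac14,\qquad b_K=1-\frac{(1-K^{-1/2})(3-4/K)}{K}\quad(K\ge4).$$

**Theorem 2 (Larger spread needs an exponential table).** *Let $K=2$ or $K\ge4$, and let $\xi>0$. Suppose a table has Brier spread at least $b_K+\xi$, and each candidate makes at most $L$ distinct predictions. Then*
$$\min\{N,\;2ML+1\}\ \ge\ \exp\!\big(\xi^3(M-1)/256\big).$$

Let $\sigma(K)$ be the supremum of the Brier spreads attainable with $2^{o(M)}$ rows as $M\to\infty$. The two theorems give the following, and the same bounds hold for uniform spread.

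**Corollary 1 (Critical spread).** *As $K\to\infty$ through powers of two,*
$$\frac{3-o(1)}{K}\ \le\ 1-\sigma(K)\ \le\ \frac4K .$$
*By monotonicity, $1-\sigma(K)=\Theta(1/K)$ for all $K\ge2$.*

**Mechanism and scope.** The probability that two rows of a cell share a context is a quadratic statistic of the alignment. A subexponential table cannot vary such statistics independently across candidates. Theorem 2 follows because they determine Brier risk to within an interval of length $b_K$.

Theorem 1 keeps these statistics fixed on average. A favored candidate learns the outcome in most of its cells, and an unfavored candidate learns nothing in most of its cells. On a fraction $2/K$ of cells the roles reverse and the context takes only two values. Those cells restore the averages.

Replicating rows changes no value, so the effect is not overfitting to small cells. The alignments are not claimed to be close to a common redundancy completion. A strict standalone order can be added at negligible cost (Appendix A.3).

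### 3.3 A consequence for conditional disclosure

Alice holds $S\subseteq[M]$ and a secret bit. Bob holds $m\in[M]$. Using a shared uniform string, each sends one message to a referee who knows $S$ and $m$. Let $\operatorname{adv}(S,m)$ be the total variation distance between the laws of the message pair under the two secrets. The protocol's *gap* is
$$\min_{S,\,m\in S}\operatorname{adv}(S,m)-\max_{S,\,m\notin S}\operatorname{adv}(S,m).$$

**Corollary 2 (Short messages from the database holder).** *Suppose Alice has $K$ possible messages, where $K\ge8$ is a power of two. Gap $1-4/K$ is attainable with $O(K^2\sqrt M)$ bits from Bob. For fixed $\xi>0$, gap $b_K+\xi$ requires $\Omega(M)$ bits from Bob.*

## 4 ONE MISSING BIT AND LOCAL DECODING

### 4.1 Constant spread is equivalent to a code

A *$(q,\epsilon)$-smooth code* is a map $\operatorname{Enc}:\{\pm1\}^M\to\{\pm1\}^n$ with randomized decoders $D_1,\dots,D_M$. Each decoder nonadaptively reads $q$ positions, each marginally uniform, and outputs a number in $[-1,1]$. We require
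$$x_m\,\mathbb E\,D_m(\operatorname{Enc}(x))\ge\epsilon\qquad\text{for all }x,m .$$
For constant parameters this is equivalent to local decodability (Appendix C.4).

**Theorem 3 (Binary context).** *Let $K=2$.*

*(a) An explicit table with $416(M-1)4^{\lceil\sqrt M\rceil}$ rows has uniform spread at least $3/52$.*

*(b) A $(q,\epsilon)$-smooth code with $M$ message bits and length $n$ yields a table with $M$ candidates, $O_{q,\epsilon}(M^2n)$ rows and uniform spread at least $\gamma(q,\epsilon)>0$.*

*(c) An $N$-row table with $H$-spread at least $\gamma>0$ yields a $(q,\gamma/8)$-smooth code with $\lfloor M/2\rfloor$ message bits and length $N$. Here $q$ depends only on $H$ and $\gamma$.*

Thus $3/52\le\sigma(2)\le1/4$. Under log loss, part (a) separates first place from last by about $.04$ nats for every $M$.

**Proof sketch.** Bayes risk, weighted by the number of rows, is homogeneous in the outcome counts. Homogeneity and a truncation of the identity $\log(uv)=\log u+\log v$ give a fixed collection of cells whose risk is an affine function of a $q$-bit parity. The slope is the same for every normalized loss. Decoders are averages of parities, which gives (b). For (c), the contexts of a few rows from a random cell estimate a candidate's risk.

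**Corollary 3 (Size of binary-context tables).**

*(i) Some constant uniform spread is attainable with $\exp(2^{O((\log\log M)^2)})$ rows.*

*(ii) For fixed $H$ and $\gamma>0$, $H$-spread $\gamma$ requires $\Omega(M^{1+a})$ rows for some $a>0$.*

*(iii) The following are equivalent: polynomial-size tables attain constant spread for some loss; polynomial-size tables attain constant uniform spread; binary constant-query locally decodable codes of polynomial length exist.*

### 4.2 When spread must vanish

A frozen rule has a fixed loss $\ell_m(i,c_i)$ for each row and context. Define its spread by (1), with negative mean loss in place of $V_m$.

**Proposition 1 (Frozen rules and small alphabets).** *Regardless of $N$:*

*(a) frozen rules with losses in $[0,1]$ have spread at most $5\sqrt{\ln K/M}$;*

*(b) if each candidate makes at most $L$ distinct predictions, the Brier spread is $O(\sqrt{KL\ln K/M})$.*

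Both parts are applications of standard Rademacher bounds.

## 5 DISCUSSION

**Freezing a rule limits ambiguity.** A frozen rule's risk is a sum over rows, and each row has only $K$ possible contexts. A Bayes rule also responds to how contexts are arranged within a cell. This is why one missing bit can materially reorder arbitrarily many signals, although it cannot do so for frozen rules.

**What remains open.** The constant in Corollary 1 lies between $3$ and $4$, and $\sigma(2)$ is undetermined. Theorem 2 covers Brier spread and hence uniform spread; we do not locate the threshold for other individual losses. The constructions are large worst-case examples and give no evidence about how often real benchmarks behave this way.

## 6 CONCLUSION

Missing linkage can hide every ranking at a gap of the optimal order $1/M$, under all regular strictly proper losses at once. Subexponential tables reach all but a $\Theta(1/K)$ share of the full range, and going further requires exponential size. With one missing bit, the size needed for constant spread is the length of a locally decodable code, up to a polynomial factor.

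## A COMPLETE PROOF OF THE SUBEXPONENTIAL CONSTRUCTION

### A.1 Preliminaries

**Blackwell order.** For a full-support prior, one experiment dominates another exactly when its risk is no larger for every continuous concave $H$ (Blackwell, 1953). Every such $H$ is a uniform limit of strictly concave functions. Hence (1), for all normalized $H$ and some $\gamma>0$, implies dominance. The positive gap rules out reverse dominance.

**Stacking.** To *stack* copies of a table, take their disjoint union, add the quotas, and append the copy number to every prediction. Each copy may use its own alignment, and $R_m$ is the average of its values on the copies.

**Lemma 1 (From subsets to orders).** *Suppose every nonempty proper $S\subset[M]$ has an alignment $c^S$ with*
$$R_m(c^S)=r_H-\gamma\mathbf 1\{m\in S\}$$
*for all $m$ and all normalized $H$. Then $M-1$ stacked copies realize every order with equality in (1), for all $H$ simultaneously.*

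*Proof.* Use $S=\{\pi(1),\dots,\pi(l)\}$ in copy $l$. Candidate $\pi(j)$ belongs to exactly $M-j$ of these sets. □

### A.2 A family of additive maps

Let $\mathbb F$ be the field of order $K/2$, with trace $\operatorname{Tr}:\mathbb F\to\mathbb F_2$. The context alphabet is the group $G=\mathbb F\times\mathbb F_2$, and $e=(0,1)\in G$. Define the additive group
$$T=\{t\in\mathbb F^2:\operatorname{Tr}t_1=\operatorname{Tr}t_2\},\qquad |T|=K^2/8 .$$
For $x\in\mathbb F_2$ and $\beta\in\mathbb F$, define $B_{x,\beta}:T\to G$ by
$$B_{x,\beta}(t)=\big(\beta t_1+\beta^2t_2,\ \operatorname{Tr}((\beta+x)t_2)\big).$$

**Lemma 2.**

*(i) $B_{x,\beta}(t)$ is additive in $t$ and additive in $(x,\beta)$.*

*(ii) For each $t\in T$ there is $\beta_t\in\mathbb F$ with $B_{1,\beta_t}(t)=0$.*

*(iii) $e\in B_{1,\beta}(T)$ exactly when $\beta=0$, and $e\in B_{0,\beta}(T)$ exactly when $\beta\ne0$.*

*Proof.* (i) Squaring and the trace are additive in characteristic two.

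(ii) If $t_2=0$, take $\beta_t=0$. Otherwise take $\beta_t=t_1/t_2$. The first coordinate is then $2t_1^2/t_2=0$, and the second is $\operatorname{Tr}t_1+\operatorname{Tr}t_2=0$.

(iii) We have $B_{x,0}(t)=(0,x\operatorname{Tr}t_2)$, whose image contains $e$ exactly when $x=1$.

Now let $\beta\ne0$. The first coordinate vanishes exactly when $t_1=\beta t_2$. Such a point lies in $T$ exactly when $\operatorname{Tr}(\beta t_2)=\operatorname{Tr}t_2$, and the second coordinate is then $(1+x)\operatorname{Tr}t_2$. For $x=1$ this is zero. For $x=0$ we need $t_2$ with $\operatorname{Tr}(\beta t_2)=\operatorname{Tr}t_2=1$. It exists because both functionals are nonzero and a group is never the union of two proper subgroups. □

### A.3 Proof of Theorem 1

**The table.** Put $h=\lceil\sqrt M\rceil$ and name the candidates by distinct pairs $(i,j)\in[h]^2$. There is one row, with outcome $y$, for each tuple
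$$\big(y,\ t,\ (a_s,b_s)_{s\in T\setminus\{t\}},\ \beta,\ g\big),$$
where $y\in\mathbb F_2$, $t\in T$, $a_s,b_s\in\mathbb F_2^h$, $\beta\in\mathbb F$ and $g\in G$. The number of rows is
$$K^2|T|\,4^{h(|T|-1)}\le K^4\,2^{K^2h/4}.$$

Candidate $(i,j)$ fills in the missing pair $(a_t,b_t)$ so that $\sum_{s\in T}a_s$ and $\sum_{s\in T}b_s$ are the $i$th and $j$th unit vectors. It reports $((a_s,b_s)_{s\in T},\beta,g)$. Each of its cells contains exactly one row for each $(y,t)$.

**The alignments.** For $S\subseteq[M]$, let $X_S\in\mathbb F_2^{h\times h}$ be its indicator matrix, and write $\chi_{ss'}=a_s^\top X_Sb_{s'}$. Assign the context
$$c^S=ye+g+B_{0,\beta}(t)+\sum_{s,s'\in T\setminus\{t\}}\chi_{ss'}\,B_{1,\beta_{s+s'}}(t+s). \tag{2}$$
This is a function of the row. Because $g$ is uniform, each outcome class is divided equally among the $K$ contexts. All the $c^S$ therefore meet the same quotas.

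**The view of one candidate.** Fix a cell of candidate $m$. This fixes $\chi_{ss'}$ for all $s,s'\in T$. A summand in (2) with $s=t$ would vanish by Lemma 2(i), and one with $s'=t$ would vanish by Lemma 2(ii). We may therefore extend the sum to all of $T^2$. By additivity, on this cell
$$c^S=ye+g'+B_{x,\beta'}(t),$$
where $g'$ does not depend on $(y,t)$ and
$$x=\sum_{s,s'}\chi_{ss'}=\mathbf 1\{m\in S\},\qquad \beta'=\beta+\sum_{s,s'}\chi_{ss'}\beta_{s+s'} .$$

Given the cell and $y$, the context is uniform on the coset $ye+g'+B_{x,\beta'}(T)$. If $e\in B_{x,\beta'}(T)$, the two cosets coincide, so the posterior is $1/2$ and the risk is $1$. Otherwise they are disjoint and the risk is $0$.

Across cells, $\beta'$ is uniform on $\mathbb F$ because $\beta$ is. Lemma 2(iii) gives, for every normalized $H$,
$$R_m(c^S)=\begin{cases}2/K,&m\in S,\\ 1-2/K,&m\notin S.\end{cases} \tag{3}$$
Lemma 1 completes the proof. □

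**Adding a standalone order.** Each candidate above is independent of $Y$. Append $M-1$ pairs of rows, each pair having both outcomes and context $ye$. Using fresh symbols for each pair, let candidate $m$ distinguish the rows of pair $l$ exactly when $l\ge m$. The standalone experiments become strictly ordered erasure channels. The new rows have zero contextual risk, so every gap is multiplied by $N/(N+2M-2)$.

## B LIMITS ON SPREAD

### B.1 Pairing candidates

Suppose the spread is at least $\gamma$, and let $1\le h\le M/2$. Given $x\in\{\pm1\}^h$, place candidates $2k-1$ and $2k$ in positions $k$ and $M-h+k$, with the odd candidate first exactly when $x_k=1$. Summing (1) gives an alignment $c^x$ with
$$x_k\big(R_{2k}(c^x)-R_{2k-1}(c^x)\big)\ \ge\ \gamma\,\frac{M-h}{M-1}\qquad(k\le h). \tag{4}$$
The right side is at least $\gamma/2$.

### B.2 Brier risk is close to a quadratic form

For an alignment $c$, let $\rho_c$ be the $N\times N$ matrix with entries $\mathbf 1\{c_i=c_{i'}\}/N$. It is positive semidefinite and has trace one.

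**Lemma 3.** *Let $K=2$ or $K\ge4$. For each candidate $m$ there are a number $o_m$ and a symmetric matrix $W_m$, depending only on the table, with $-I\preceq W_m\preceq3I$ and $\operatorname{rank}W_m\le2L$, such that the Brier risk satisfies*
$$o_m\ \le\ R_m(c)+\operatorname{tr}(\rho_cW_m)\ \le\ o_m+b_K\qquad\text{for every }c .$$

*Proof.* A cell containing only one outcome has zero risk and receives a zero block in $W_m$. In any other cell, let $p$ be the frequency of outcome $1$, and put $w=4p(1-p)$. Let $\mu_y$ be the law of the context given outcome $y$ in this cell. Write $R$ for the Brier risk within the cell, and set
$$\tau=\tfrac12\|\mu_0-\mu_1\|_1,\qquad A=\tfrac12\|\mu_0-\mu_1\|_2^2,\qquad X=\langle\mu_0,\mu_1\rangle .$$

*Step 1: bounds in terms of $\tau$.* The positive and negative parts of $\mu_0-\mu_1$ each have mass $\tau$, and $\min(\mu_0,\mu_1)$ has mass $1-\tau$. With Cauchy–Schwarz, this gives
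$$2\tau^2/K\le A\le\tau^2,\qquad (1-\tau)^2/K\le X\le1-\tau. \tag{5}$$
Put $Q=(1-p)\mu_0+p\mu_1$. Summing over contexts with $Q>0$,
$$R=w\sum\frac{\mu_0\mu_1}{Q}=w-\frac{w^2}4\sum\frac{(\mu_0-\mu_1)^2}{Q}.$$
Use $Q\le\max(\mu_0,\mu_1)$ in the first expression and Cauchy–Schwarz in the second. This yields
$$w(1-\tau)\le R\le w-w^2\tau^2. \tag{6}$$

*Step 2: a quadratic correction.* Put $D=\lambda w^2A-\nu wX$, with $\lambda,\nu\in[0,1]$ chosen as follows.

For $K=2$, take $\lambda=1$ and $\nu=0$. Then $A=\tau^2$, and (6) gives $w-\frac14\le R+D\le w$.

For $K\ge4$, take $\lambda=1-K^{-1/2}$ and $\nu=1-4/K$. By (5) and (6),
$$R+D\ \ge\ \frac{4w(1-\tau)+2\lambda w^2\tau^2}{K}\ \ge\ \frac{2\lambda w^2}{K}\big(1+(1-\tau)^2\big)\ \ge\ \frac{2\lambda w^2}K .$$
In the other direction,
$$R+D\ \le\ w-\frac{w^2\tau^2}{\sqrt K}-\frac{\nu w(1-\tau)^2}K\ \le\ w-\frac{\nu w^2}{K}\big(\sqrt K\tau^2-2\tau+1\big)\ \le\ w-\frac{\nu\lambda w^2}K .$$
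These endpoints depend only on the table. They differ by $w-\delta w^2$, where $\delta=\lambda(2+\nu)/K$. For $K\ge4$ we have $\delta\le1/2$, so the difference is at most $1-\delta=b_K$.

*Step 3: the matrix.* Suppose the cell has $n$ rows. Let $u_y\in\mathbb R^N$ be the uniform probability vector on its rows of outcome $y$. Then $\langle\mu_y,\mu_{y'}\rangle=Nu_y^\top\rho_cu_{y'}$. Hence $(n/N)D$ is the trace of $\rho_c$ against the block
$$\frac n2\Big[\lambda w^2(u_0-u_1)(u_0-u_1)^\top-\nu w\,(u_0u_1^\top+u_1u_0^\top)\Big].$$
The vectors $u_0,u_1$ are orthogonal, with $n\|u_0-u_1\|^2=4/w$ and $n\|u_0\|\|u_1\|=2/\sqrt w$. So the first term is positive semidefinite with norm at most $2$, and the second has norm at most $1$. The block has rank at most two.

Distinct cells have disjoint supports. Let $W_m$ be the sum of the blocks, and let $o_m$ be the average of the lower endpoints from Step 2, weighted by cell size. □

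### B.3 Proof of Theorem 2

Let $\gamma=b_K+\xi\le1$ and $h=\lfloor\xi(M-1)/2\rfloor+1$. Since $\xi<1$, we have $h\le M/2$. The right side of (4) is at least $\gamma-\xi/2$. With $\Delta_k=W_{2k-1}-W_{2k}$, Lemma 3 gives
$$x_k\operatorname{tr}(\rho_{c^x}\Delta_k)+x_k(o_{2k}-o_{2k-1})\ \ge\ \xi/2 .$$
Sum over $k$ and average over uniform $x$. The offsets have mean zero, and $\rho_{c^x}$ is positive semidefinite with trace one. Therefore
$$h\xi/2\ \le\ \mathbb E\,\lambda_{\max}\Big(\sum_kx_k\Delta_k\Big).$$

For symmetric $d\times d$ matrices, the right side is at most $\sqrt{2\|\sum_k\Delta_k^2\|\ln d}$ (Tropp, 2015, Theorem 4.6.1). Here $\|\Delta_k\|\le4$. We may take $d=\min\{N,2ML+1\}$: the ranges of the $W_m$ span at most $2ML$ dimensions, and one further dimension retains the eigenvalue zero. It follows that
$$\ln d\ \ge\ h\xi^2/128\ \ge\ \xi^3(M-1)/256 .\qquad\square$$

### B.4 Proof of Corollary 2

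For the protocol, use the unstacked table of Appendix A.3. The secret is $y$, and the rest of the row is the shared string. Alice sends $c^S$. Bob sends candidate $m$'s prediction, which does not depend on $y$. The calculation behind (3) gives advantage $1-2/K$ when $m\in S$ and $2/K$ otherwise.

Conversely, view the pairs (secret, shared string) of a protocol as rows, Bob's $L$ possible messages as predictions, and Alice's message as the context. Every cell has $w=1$, and $1-\operatorname{adv}(S,m)$ is the average of $1-\tau$ over cells. The quantity $1-\tau$ obeys the bounds (6). The proof of Lemma 3 uses no other property of $R$ and does not use quotas, so it applies to $1-\operatorname{adv}$.

Take $h=\lfloor M/2\rfloor$. Let $S_x$ contain $2k-1$ when $x_k=1$ and $2k$ otherwise. The argument of Appendix B.3 gives $h\xi\le\sqrt{32h\ln(2ML+1)}$, so $\log L=\Omega(M)$. □

### B.5 Proof of Proposition 1

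Take $h=\lfloor M/2\rfloor\ge M/3$. We use the maximal inequality: the expected maximum of $K$ Rademacher sums, each of variance at most $v$, is at most $\sqrt{2v\ln K}$.

(a) Inequality (4) holds with mean losses in place of $R_m$. Sum it over $k$, average over $x$, and drop the quotas:
$$\frac{h\gamma}2\le\frac1N\sum_i\mathbb E\max_{a\in[K]}\sum_kx_k\big(\ell_{2k}(i,a)-\ell_{2k-1}(i,a)\big)\le\sqrt{2h\ln K}.$$
Hence $\gamma\le\sqrt{24\ln K/M}$.

(b) Write $P_m(y,z)=P(Y=y,Z_m=z)$. For pairs of positive mass, let $v_m(c)$ have coordinates
$$P(Y=y,Z_m=z,C=a)\big/\sqrt{P_m(y,z)} .$$
The function $(s,t)\mapsto4st/(s+t)$ is $4$-Lipschitz in $\ell_1$ on the nonnegative quadrant. By Cauchy–Schwarz, $R_m$ is a $4\sqrt K$-Lipschitz function of $v_m$ in $\ell_2$.

The contraction inequality of Maurer (2016) says that, for $\Lambda$-Lipschitz functions $\psi_m$ and independent signs,
$$\mathbb E\sup_c\sum_mx_m\psi_m(v_m(c))\le\sqrt2\,\Lambda\;\mathbb E\sup_c\sum_{m,\iota}x_{m\iota}v_{m\iota}(c).$$
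Apply it to any $h$ candidates, and maximize over the context of each row separately. If row $i$ has outcome $y_i$ and predictions $z_{im}$, the last expectation is at most
$$\frac1N\sum_i\Big(2\ln K\sum_m\frac1{P_m(y_i,z_{im})}\Big)^{1/2}\le\sqrt{4Lh\ln K},$$
by Jensen's inequality. Using this for the even and odd candidates in (4) gives $h\gamma=O(\sqrt{KLh\ln K})$. □

## C THE EQUIVALENCE WITH CODES

### C.1 Turning parities into Bayes risks

A *parity system* of arity $q$ and length $n$ consists of permutations $\varphi_{mj}$ of $[n]$, for $m\in[M]$ and $j\in[q]$. For $f\in\{\pm1\}^n$, put
$$\Lambda_m(f)=\frac1n\sum_{i=1}^n\prod_{j=1}^qf(\varphi_{mj}(i)).$$

**Lemma 4.** *For every even $q\ge2$ there are constants $N_q$ and $\theta_q>0$ with the following property. Every parity system of arity $q$ and length $n$ has a binary-context table with $N_qn$ rows and alignments $c^f$ such that*
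$$R_m(c^f)=r_H-\theta_q\Lambda_m(f)$$
*for all $m$, $f$ and normalized $H$. One can take $N_4=416$ and $\theta_4=3/104$.*

*Proof.* *Step 1: a polynomial identity.* Let the monomial $u^av^b$ stand for a bundle of $a$ rows of outcome $0$ and $b$ rows of outcome $1$. Define a linear functional on polynomials by
$$\mathcal L(1)=0,\qquad \mathcal L(u^av^b)=(a+b)\,H\big(b/(a+b)\big).$$
Then $\mathcal L(u)=\mathcal L(v)=0$ and $\mathcal L(uv)=2$. Every monomial $r$ satisfies $\mathcal L(r^k)=k\mathcal L(r)$. Consequently $\mathcal L((1-r)^k)$ equals $-\mathcal L(r)$ for $k=1$ and vanishes for $k\ge2$. Set
$$l(r)=\sum_{k=1}^{q-1}\frac{(1-r)^k}k,\qquad F=(q-1)!\,\big(l(u)+l(v)-l(uv)\big).$$
It follows that $\mathcal L(F)=2(q-1)!$ for every normalized $H$.

Since $l(r)=-\log r+O(|1-r|^q)$, the integer polynomial $F$ vanishes to order $q$ at $(1,1)$. It is therefore an integer combination of products $(1-u)^a(1-v)^b$ with $a+b\ge q$. The identity
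$$(1-r)(1-r')=(1-r)+(1-r')-(1-rr')$$
lowers the number of factors by one. Applying it repeatedly gives
$$F=\sum_g\varepsilon_g\prod_{j=1}^q(1-r_{gj}), \tag{7}$$
with signs $\varepsilon_g$ and nonconstant monomials $r_{gj}$. Products may repeat. Put
$$N_q=2^{q-1}\sum_{g,j}\deg r_{gj},\qquad \theta_q=2(q-1)!/N_q .$$

For $q=4$, write $\bar u=1-u$, $\bar v=1-v$ and $\bar z=1-uv$. Direct expansion gives
$$F=\bar u\bar v\,\big\{\bar u\bar v+2(\bar u^2+\bar v^2+\bar z^2+\bar u\bar z+\bar v\bar z)\big\}.$$
The degrees in these eleven products total $52$, so $N_4=416$ and $\theta_4=12/416$.

*Step 2: the table.* Include one bundle $r_{gj}$ for each $(g,\sigma,j,i)$, where $j\in[q]$, $i\in[n]$, and $\sigma\in\{\pm1\}^q$ has product $-\varepsilon_g$. On this bundle, candidate $m$ predicts $(g,\sigma,\varphi_{mj}^{-1}(i))$, and $c^f$ assigns the context $\sigma_jf(i)$. Each $\sigma_j$ is balanced, so every $c^f$ divides each outcome class equally between the contexts.

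*Step 3: the risk.* Cell $(g,\sigma,i)$ of candidate $m$ contains one bundle for each $j$, with context $p_j=\sigma_jf(\varphi_{mj}(i))$. Its contribution to $NR_m$ is
$$\Psi_g(p)=\mathcal L\Big(\prod_{j:\,p_j=-1}r_{gj}\Big)+\mathcal L\Big(\prod_{j:\,p_j=1}r_{gj}\Big).$$
As $\sigma$ varies, $p$ runs over all sign patterns with product $\chi=-\varepsilon_g\prod_jf(\varphi_{mj}(i))$. The indicator of these patterns is $(1+\chi\prod_jp_j)/2$. Because $q$ is even, their contributions sum to
$$\frac12\sum_p\Psi_g(p)+\chi\,\mathcal L\Big(\prod_j(1-r_{gj})\Big).$$
Now sum over $g$ and $i$, and use (7). We find that $NR_m$ equals a term independent of $m$ and $f$, minus $n\Lambda_m(f)\mathcal L(F)$. □

### C.2 Proof of Theorem 3(a) and (b)

**Part (a).** Name the candidates by pairs $(i,j)\in[h]^2$, where $h=\lceil\sqrt M\rceil$. On $\mathbb F_2^h\times\mathbb F_2^h$, give candidate $(i,j)$ the four translations by $(0,0)$, $(e_i,0)$, $(0,e_j)$ and $(e_i,e_j)$, where $e_i$ is a unit vector.

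Let $X$ be the indicator matrix of $[M]\setminus S$, and put $f_S(a,b)=(-1)^{a^\top Xb}$. The product of $f_S$ over the four translates is $(-1)^{X_{ij}}$. So $\Lambda_m(f_S)$ is $1$ on $S$ and $-1$ elsewhere. Lemmas 4 and 1 give uniform spread at least $2\theta_4=3/52$, with the stated number of rows.

**Part (b).** Add a dummy query if needed to make $q$ even, and put $\eta=2^{-q-1}\epsilon$.

*Step 1: decoders as parities.* Let $\Omega=[n]\times\{0,1\}\times\{\pm1\}$. Extend each word $w\in\{\pm1\}^n$ to $\Omega$ by $f_w(i,b,s)=s\,w_i^b$.

The randomness of $D_m$ determines positions $I_1,\dots,I_q$ and an output function $\phi:\{\pm1\}^q\to[-1,1]$. Its Fourier coefficients $\hat\phi(b)$ lie in $[-1,1]$. Draw $b\in\{0,1\}^q$ uniformly, and then draw $s\in\{\pm1\}^q$ with probability $2^{-q}(1+\hat\phi(b)\prod_js_j)$. Since $q\ge2$, each $s_j$ is conditionally uniform. Hence each $\omega_j=(I_j,b_j,s_j)$ is uniform on $\Omega$, and
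$$\mathbb E\prod_jf_w(\omega_j)=2^{-q}\,\mathbb E\,D_m(w). \tag{8}$$

*Step 2: parities as permutations.* For each $m$, draw $J|\Omega|=4Jn$ independent tuples $(\omega_1,\dots,\omega_q)$. By Hoeffding's inequality, the empirical average in (8) is within $\eta/2$ of its mean for all $w$, except with probability at most $2^{n+1}e^{-Jn\eta^2/2}$.

In each coordinate, the empirical law has expected total variation distance at most $1/(2\sqrt J)$ from uniform. With probability at least $1/2$, these $q$ distances sum to at most $q/\sqrt J$.

Choose $J=J(q,\epsilon)$ so large that both events hold for some sample and $q/\sqrt J\le\eta/4$. By altering at most an $\eta/4$ fraction of the tuples, we can make every point of $\Omega$ occur exactly $J$ times in each coordinate. This moves each average by at most $\eta/2$.

Numbering the occurrences of each point turns every coordinate into a bijection onto $\Omega\times[J]$. We obtain a parity system of length $4Jn$. Extending $f_w$ constantly along $[J]$, it satisfies
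$$x_m\Lambda_m(f_{\operatorname{Enc}(x)})\ge\eta\qquad\text{for all }x,m .$$

*Step 3: all orders.* The convex hull of the vectors $\Lambda(f_{\operatorname{Enc}(x)})$ contains $[-\eta,\eta]^M$. Indeed, for any direction $a$, choosing $x$ to match the signs of $a$ gives inner product at least $\eta\|a\|_1$.

Given $\pi$, take a point of this cube whose coordinates decrease along $\pi$ in steps of $2\eta/(M-1)$. By Carathéodory's theorem, it is a convex combination of $M+1$ of the vectors. Round the weights to multiples of $1/B$ that sum to one, where $B=\lceil2M^2/\eta\rceil$. Each coordinate moves by at most
$$\frac{M+1}B\le\frac{\eta}{2(M-1)},$$
so the steps remain at least $\eta/(M-1)$.

Stack $B$ copies of the table from Lemma 4, and distribute the alignments according to the rounded weights. The stacked table does not depend on $\pi$. It has $4JN_qBn$ rows and uniform spread at least $\theta_q\eta$. □

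### C.3 Proof of Theorem 3(c)

Take $h=\lfloor M/2\rfloor$, and encode $x\in\{\pm1\}^h$ by the alignment $c^x$ from (4).

To estimate $R_m$, choose a cell of candidate $m$ with probability proportional to its size. Draw $s$ independent uniform rows from that cell and read their contexts. Each row read is marginally uniform on the table. Let $\widehat R_m$ be the Bayes risk of $Y$ given $C$ under the empirical law of these $s$ rows.

This Bayes risk is a uniformly continuous function of a law on $\{0,1\}^2$. The empirical law has expected $\ell_1$ error at most $2/\sqrt s$. So some $s=s(H,\gamma)$ gives $|\mathbb E\widehat R_m-R_m|\le\gamma/8$ for all tables and alignments.

Concavity and normalization imply $0\le H\le2$. The decoder $D_k=(\widehat R_{2k}-\widehat R_{2k-1})/2$ thus takes values in $[-1,1]$ and makes $2s$ queries. By (4),
$$x_k\,\mathbb E\,D_k\ \ge\ \tfrac12(\gamma/2-\gamma/4)=\gamma/8 .\qquad\square$$

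### C.4 Proof of Corollary 3

A $(q,\epsilon)$-smooth code is locally decodable. Round the decoder's output to a random sign with the same mean. Corrupting an $\epsilon/(4q)$ fraction of the positions changes that mean by at most $\epsilon/2$.

Conversely, suppose a nonadaptive $q$-query decoder succeeds with probability $1/2+\eta$ despite a $\delta$ fraction of errors. Katz & Trevisan (2000) show that some decoder has the same success on codewords and reads each position with probability at most $q/(\delta n)$; see also Briët et al. (2017, Theorem 1.9).

Pad that decoder to exactly $q$ queries using uniform dummy queries. Each query then has point masses at most $\kappa/n$, where $\kappa=1+q/\delta$. Run it with probability $1/\kappa$. Otherwise, make dummy queries that bring each marginal up to uniform, and output zero. This gives a $(q,2\eta/\kappa)$-smooth code.

Part (iii) now follows from Theorem 3(b) and (c).

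For (i), Ball et al. (2026, Theorems 3 and 25) construct binary codes of length $2^{2^{O((\log\log M)^2)}}$ with nonadaptive three-query decoders. These succeed with probability at least $3/4-3\delta-o(1)$ under a $\delta$ fraction of errors. Fix a small $\delta$ and apply Theorem 3(b).

For (ii), a binary $q$-query locally decodable code with constant error tolerance, constant advantage and $h$ message bits has length $\Omega(h^{q/(q-1)})$ (Katz & Trevisan, 2000). Apply this to the code from Theorem 3(c). □
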